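# ZERO DUALITY GAP OF COMPACT NONCONVEX VECTOR OPTIMIZATION PROBLEMS: AN EXACT THRESHOLD AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weak and strong zero duality gap for the Lagrange dual with positive operators, without convexity. The constraint and objective values are assumed to form a compact set. Both cones are closed, convex and solid, and the constraint cone is pointed and finite dimensional. We find the best lower bound for the dual value in terms of the primal value, and characterize the pairs of cones for which every feasible problem of this kind has a weak zero duality gap. For $q$ objectives in the Pareto order and $m$ inequality constraints, this happens exactly when $m<q$. For the Löwner order on $n\times n$ matrices, it happens exactly when the constraint cone is given by a linear matrix inequality of order $n-1$. We then consider constrained shortest path problems with the Pareto order, fixed $q\ge2$ and $m\ge1$, and data written in binary. Deciding weak zero duality gap is $\Sigma_2^p$-complete when $m\ge q$, deciding strong zero duality gap is $\Pi_3^p$-complete, and comparing a point with the dual value is $\Sigma_2^p$-complete.

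**Keywords:** *Nonconvex vector optimization, zero duality gap, positive operator, polynomial hierarchy.*

## 1. Introduction

The Lagrange dual of a scalar program depends only on the convex hull of its constraint and objective values. A nonconvex program therefore has a duality gap in general, but its dual is often much easier to solve (Geoffrion, 1974). In vector optimization the multipliers are positive operators (Tanino and Sawaragi, 1979), and the primal and dual values are sets. Long and Mo (2020) speak of a *weak* zero duality gap when these sets meet and of a *strong* zero duality gap when they coincide. For convex problems they characterized both properties by closure conditions on the characterizing set. The strong case is also in Dinh *et al.* (2020).

These results rest on convex separation, and much less is known without convexity. For multiobjective integer programs, Dunbar *et al.* (2024) and Brun *et al.* (2025) compared a closely related dual with the convex hull relaxation and gave conditions for its tightness. To our knowledge, it has not been determined what the dual guarantees for all nonconvex problems, or how hard it is to recognize a zero gap.

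We consider the problem

$$\text{(VP)}\qquad \operatorname{WInf}\{F(x): x\in C,\ G(x)\in -S\}.$$

The objective space is a locally convex space ordered by a closed convex cone $K$ with nonempty interior. The cone $S$ is closed, convex, pointed and finite dimensional, with nonempty interior, so equality constraints are not treated. The pairs $(G(x),F(x))$ are assumed to form a compact set. No convexity is assumed.

Our aim is to answer both questions. Theorem 1 gives the best lower bound for the dual value in terms of the primal one. Theorem 2 is a dichotomy for the pair $(S,K)$: either every feasible compact problem has a weak zero duality gap, or there are finite problems whose gap is arbitrarily large along the whole frontier. Theorem 3 decides the alternative for inequality constraints with any $K$, and for the Pareto and Löwner orders with any $S$. For two inequality constraints and a pointed finite-dimensional $K$, the answer is governed by the Gromov hyperbolicity of the Hilbert metric of $K$ (Corollary 3).

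Theorem 4 treats shortest path problems with $q$ objectives in the Pareto order and $m\ge1$ dualized inequalities. Here $q$ and $m$ are fixed and the data are written in binary. The first row below is the elementary scalar case.

| | Dual bound test | Weak zero gap | Strong zero gap |
|---|---|---|---|
| $q=1$ | polynomial | NP-complete | NP-complete |
| $q\ge2,\ m<q$ | $\Sigma_2^p$-complete | always holds | $\Pi_3^p$-complete |
| $q\ge2,\ m\ge q$ | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete | $\Pi_3^p$-complete |

Thus, with two objectives and one constraint, the dual is harder than the primal unless the polynomial hierarchy collapses.

Some ingredients are borrowed. Letting an objective stand in for a constraint is a familiar device (Rubinov and Yang, 2003; Klamroth and Tind, 2007), and it underlies the easy half of Corollary 1. Encoding formulas by sums and unions of integers goes back to Stockmeyer and Meyer (1973). The nearest hardness result we know is the NP-completeness of separation by two hyperplanes (Megiddo, 1988).

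Section 2 fixes the notation. Section 3 compares the primal and dual values, and Section 4 deals with weak zero duality gap. Shortest path problems are considered in Section 5.

## 2. Preliminaries

Let $Y$ be a real locally convex Hausdorff space, $K\subsetneq Y$ a closed convex cone, and $k_0\in\operatorname{int}K$. We write $y\le y'$ if $y'-y\in K$, and $y<y'$ if $y'-y\in\operatorname{int}K$. Let $K^+$ be the dual cone, and put

$$W=\{w\in K^+:\langle w,k_0\rangle=1\},\qquad \varphi(y)=\min\{t\in\mathbb R: y\le tk_0\}=\max_{w\in W}\langle w,y\rangle .$$

This is the functional of Gerth and Weidner (1990), and the last equality follows by separation. It is continuous and sublinear. Moreover, $\varphi(y)\le0$ if and only if $y\le0$, and $\varphi(y)<0$ if and only if $y<0$.

Let $Z\ne\{0\}$ be finite dimensional, $S\subset Z$ a pointed closed convex cone, and $s_0\in\operatorname{int}S$. The order defined by $S$ is also written $\le$. The interval $J=\{z:-s_0\le z\le s_0\}$ is a compact neighborhood of $0$. We denote by $\mathcal L_+(S,K)$ the set of linear maps $T:Z\to Y$ with $T(S)\subset K$.

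For $D\subset Y$, the *weak infimum* $\operatorname{WInf}D$ consists of the points $y\in Y\cup\{\pm\infty\}$ such that no $v\in D$ satisfies $v<y$, while for each $y'>y$ some $v\in D$ satisfies $v<y'$. The *weak supremum* $\operatorname{WSup}D$ is defined by reversing the order.

We call $f:Y\to\mathbb R$ a *profile* if it is nonincreasing and $f(y+tk_0)=f(y)-t$ for all $y$ and $t$. A profile satisfies $f(y')-f(y)\le\varphi(y-y')$, so it is continuous. It is determined by its zero set, and $y<y'$ implies $f(y)>f(y')$. Each nonempty compact set $P\subset Y$ has the profile

$$d_P(y)=\min_{p\in P}\varphi(p-y).$$

**Lemma 1.** *(i) $\operatorname{WInf}P=\{d_P=0\}$.*

*(ii) If the supremum $f$ of a nonempty family of profiles $f_\alpha$ is finite, then $f$ is a profile and $\operatorname{WSup}\bigcup_\alpha\{f_\alpha=0\}=\{f=0\}$.*

*Proof.* (i) Some $p\in P$ satisfies $p<y$ exactly when $d_P(y)<0$. So $y\in\operatorname{WInf}P$ means that $d_P(y)\ge0$ and $d_P(y')<0$ for all $y'>y$, that is, $d_P(y)=0$. The points $\pm\infty$ are excluded because $d_P$ takes both signs.

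(ii) Clearly $f$ is a profile. If $y<v$ and $f_\alpha(v)=0$, then $f(y)>0$. Conversely, if $f_\alpha(y)>0$, then $v=y+f_\alpha(y)k_0$ satisfies $y<v$ and $f_\alpha(v)=0$. The conclusion follows as in (i). □

## 3. The nonconvex problem and the value of its dual

Let $F:C\to Y$, $G:C\to Z$ and $A=\{x\in C:G(x)\in-S\}$. We call (VP) a *compact problem* if $A\ne\emptyset$ and

$$M=\{(G(x),F(x)):x\in C\}$$

is compact. It is a *finite problem* if, in addition, $M$ is finite. The characterizing set $M+(S\times K)$ of a compact problem is closed. Hence the closure conditions of Long and Mo (2020) hold, and any gap is caused by nonconvexity.

For $T\in\mathcal L_+(S,K)$, put $L_T=\{u+Tz:(z,u)\in M\}$. The values of (VP) and of its Lagrange dual $(\mathrm{VP}^*)$ are

$$\operatorname{val}(\mathrm{VP})=\operatorname{WInf}F(A),\qquad \operatorname{val}(\mathrm{VP}^*)=\operatorname{WSup}\bigcup_{T\in\mathcal L_+(S,K)}\operatorname{WInf}L_T .$$

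**Definition 1** (Long and Mo, 2020)**.** The problem has a *weak zero duality gap* if these two sets intersect, and a *strong zero duality gap* if they are equal.

Put $d=d_{F(A)}$ and $d^*=\sup_T d_{L_T}$.

**Proposition 1.** *For a compact problem, $d^*\le d$, $\operatorname{val}(\mathrm{VP})=\{d=0\}$ and $\operatorname{val}(\mathrm{VP}^*)=\{d^*=0\}$. Moreover:*

*(i) weak zero duality gap holds if and only if $d^*(F(x))\ge0$ for some $x\in A$, and every such $F(x)$ belongs to both values;*

*(ii) strong zero duality gap holds if and only if $d(y)\ge0$ implies $d^*(y)\ge0$.*

*Proof.* For $x\in A$ we have $F(x)+TG(x)\le F(x)$, so $d_{L_T}\le d$. Lemma 1 now gives the two values. If $d(y)=d^*(y)=0$, then $F(x)\le y$ for some $x\in A$, whence $d^*(F(x))\ge0$. The converse follows from $d^*(F(x))\le d(F(x))\le0$. Assertion (ii) follows from $d^*\le d$ by translation along $k_0$. □

The following operators detect infeasibility.

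**Definition 2.** Let $0<\eta<1$. An operator $T\in\mathcal L_+(S,K)$ is an *$\eta$-penalty* if

$$z\in J,\quad Tz\le\eta^{-1}k_0\quad\Longrightarrow\quad z\le\eta s_0 .$$

The set of $\eta$-penalties is denoted by $\mathcal P_\eta$.

For $\eta\le\eta'<1$, the definition gives

$$\mathcal P_\eta\subset\mathcal P_{\eta'},\qquad (\eta/\eta')\,\mathcal P_\eta\subset\mathcal P_{\eta'}. \tag{1}$$

We shall also use the set $Z_\eta=J\setminus(\eta s_0-\operatorname{int}S)$. It is compact, contains $s_0$, and is disjoint from $-S$.

For a nonempty compact set $P\subset Y$, define

$$h_P^\eta(y)=\sup_{T\in\mathcal P_\eta}d_P(y+Ts_0),\qquad h_P=\inf_{0<\eta<1}h_P^\eta ,$$

with $\sup\emptyset=-\infty$. Each of these functions is either a profile not exceeding $d_P$ or identically $-\infty$. By (1), $h_P^\eta$ decreases to $h_P$ as $\eta\downarrow0$.

**Theorem 1.** *Let $P\subset Y$ be nonempty and compact.*

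*(i) Every compact problem with $F(A)=P$ satisfies $h_P\le d^*\le d_P$.*

*(ii) Let $Q\supset P$ be compact with $h_P\le0$ on $Q$, and let $\varepsilon>0$. Then there is a compact problem with $F(A)=P$ and*
$$d_Q\le d^*\le d_Q+\varepsilon\quad\text{on }Y.$$
*It can be chosen finite if $Q$ is finite.*

*In particular, $h_P$ is the pointwise infimum of $d^*$ over all compact problems with $F(A)=P$.*

*Proof.* (i) Multiplying $G$ by a positive number changes neither $A$ nor $d^*$, so assume $G(C)\subset J$. Fix $y\in Y$ and $\varepsilon>0$. As $\eta\downarrow0$, the compact sets

$$\{(z,u)\in M: z\le\eta s_0,\ d_P(u)\ge\varepsilon\}$$

decrease to the empty set. Choose $\eta$ so small that this set is empty and

$$\eta^{-1}\ge d_P(y)+\max_{u\in F(C)}\varphi(y-u).$$

Let $T\in\mathcal P_\eta$ and $t=d_{L_T}(y)\le d_P(y)$. Take $(z,u)\in M$ with $u+Tz\le y+tk_0$. Then $Tz\le\eta^{-1}k_0$, so $z\le\eta s_0$. Hence $p\le u+\varepsilon k_0$ for some $p\in P$. Since $-Tz\le Ts_0$, we obtain

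$$p\le y+Ts_0+(t+\varepsilon)k_0 .$$

Thus $d_P(y+Ts_0)\le d^*(y)+\varepsilon$ for every $T\in\mathcal P_\eta$, and so $h_P(y)\le d^*(y)+\varepsilon$.

(ii) The open sets $\{h_P^\eta<\varepsilon\}$ increase as $\eta\downarrow0$ and cover $Q$. Fix $\eta$ with $h_P^\eta<\varepsilon$ on $Q$.

For $z\in Z_\eta$, the point $z'=z-\frac\eta2s_0$ lies outside $-S$, and $z'+\operatorname{int}S$ is a neighborhood of $z$. Hence there is a nonempty finite set $Z'$, disjoint from $-S$, with $Z_\eta\subset Z'+S$. Put

$$C=(\{-s_0\}\times P)\cup(\varepsilon\eta Z'\times Q)\subset Z\times Y,$$

and let $G$ and $F$ be the two projections. Then $F(A)=P$ and $L_0=Q$, so $d^*\ge d_Q$.

Let $u\in Q$ and $T\in\mathcal L_+(S,K)$.

*Case 1: $T\in\mathcal P_\eta$.* The first part of $C$ gives $d_{L_T}(u)\le d_P(u+Ts_0)<\varepsilon$.

*Case 2: $T\notin\mathcal P_\eta$.* Then $Tz\le\eta^{-1}k_0$ for some $z\in Z_\eta$, and hence $Tz'\le\eta^{-1}k_0$ for some $z'\in Z'$. The point $(\varepsilon\eta z',u)$ gives $d_{L_T}(u)\le\varepsilon$.

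Therefore $d^*\le\varepsilon$ on $Q$. For any $y$ there is $u\in Q$ with $u\le y+d_Q(y)k_0$, and then $d^*(y)-d_Q(y)\le d^*(u)\le\varepsilon$.

For the last assertion, take a real number $c>h_P(y)$ and apply (ii) to $Q=P\cup\{y+ck_0\}$. This gives $d^*(y)\le c+\varepsilon$. □

**Remark 1.** Let $S=\mathbb R^m_+$, $s_0=(1,\dots,1)$, $\eta<1/2$ and $T\in\mathcal P_\eta$. Apply Definition 2 to $z=2\eta e_j-\sum_{k\ne j}e_k$. For each $j$ we obtain $w_j\in W$ with

$$2\eta\langle w_j,Te_j\rangle>\eta^{-1}+\sum_{k\ne j}\langle w_j,Te_k\rangle. \tag{2}$$

If $K=\mathbb R^q_+$ and $k_0=(1,\dots,1)$, then $\varphi(y)=\max_iy_i$, and $w_j$ can be taken to be a coordinate functional.

**Corollary 1.** *Let $K=\mathbb R^q_+$ and $S=\mathbb R^m_+$ with $m<q$, and let $k_0,s_0$ be the vectors of ones. Then*

$$h_P(y)=\max_{|I|=q-m}\ \min_{p\in P}\ \max_{i\in I}\,(p_i-y_i). \tag{3}$$

*Consequently:*

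*(i) If a feasible point $x$ of a compact problem is weakly efficient for some $q-m$ of the objectives, then $F(x)\in\operatorname{val}(\mathrm{VP})\cap\operatorname{val}(\mathrm{VP}^*)$.*

*(ii) For nonempty compact $P\subset Q$, the profile $d_Q$ is a uniform limit of dual profiles of compact problems with $F(A)=P$ if and only if $P+K$ and $Q+K$ have the same projection onto every set of $q-m$ coordinates.*

*Proof.* Given $I$, let $T$ be $\eta^{-2}$ times an embedding of $\mathbb R^m$ onto the coordinates outside $I$. Then $T\in\mathcal P_\eta$ and $Ts_0$ vanishes on $I$. This gives "$\ge$" in (3).

Conversely, let $\rho$ bound all $|p_i-y_i|$, and let $T\in\mathcal P_\eta$ with $\eta^{-1}>\max\{2,2\rho\}$. By (2), each $j$ has a row of $T$ whose $j$th entry exceeds $\eta^{-1}$ and is strictly the largest entry of that row. These $m$ rows are distinct. Let $I$ be the set of the remaining rows. For $i\notin I$ we have $p_i-y_i-(Ts_0)_i<-\rho$. Hence $d_P(y+Ts_0)\le\min_p\max_{i\in I}(p_i-y_i)$, which proves (3).

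In (i), formula (3) gives $h_P(F(x))\ge0$ for $P=F(A)$. In (ii), the condition on projections says exactly that $h_P\le0$ on $Q$. Both assertions now follow from Theorem 1 and Proposition 1. □

**Example 1.** Let $q=2$, $m=1$ and $M=\{(-1,(1,1)),\ (1,(-1,-1))\}$. The only feasible value is $(1,1)$, whereas the convexified problem reaches $(0,0)$. For $Tz=(2z,0)$ we get $L_T=\{(-1,1),(1,-1)\}$, so $(1,1)\in\operatorname{val}(\mathrm{VP}^*)$. No operator with range in $\mathbb R(1,1)$ achieves this.

## 4. Weak zero duality gap without convexity

Consider the following condition on the pair of cones:

$$(PC)\qquad\text{for every }\eta\in(0,1)\text{ there are }T\in\mathcal P_\eta\text{ and }w\in W\text{ with }\langle w,Ts_0\rangle\le1 .$$

**Theorem 2.** *The following statements are equivalent:*

*(i) $(PC)$ holds;*

*(ii) every compact problem with cones $S$ and $K$ has a weak zero duality gap;*

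*(iii) every finite problem with cones $S$ and $K$ has a weak zero duality gap.*

*If they fail, then for every $R>0$ there is a finite problem with $d^*\le d-R$ on all of $Y$.*

*Proof.* [(i)⟹(ii)] Let $P=F(A)$. Apply $(PC)$ with $\eta^2$ and multiply the operator by $\eta$. By (1), this yields $T\in\mathcal P_\eta$ and $w\in W$ with $\langle w,Ts_0\rangle\le\eta$. If $p_\eta$ minimizes $w$ on $P$, then

$$d_P(p_\eta+Ts_0)\ge\min_{p\in P}\langle w,p-p_\eta-Ts_0\rangle\ge-\eta .$$

So the compact sets $\{p\in P:h_P^\eta(p)\ge-\eta\}$ are nonempty. They decrease as $\eta\downarrow0$, and hence have a common point $p$. Theorem 1(i) gives $d^*(p)\ge h_P(p)\ge0$, and Proposition 1(i) applies.

[(ii)⟹(iii)] This is trivial.

[(iii)⟹(i)] Suppose that $(PC)$ fails at $\eta_0$. Then $Ts_0\ge k_0$ for all $T\in\mathcal P_{\eta_0}$. By (1), $Ts_0\ge(\eta_0/\eta)k_0$ whenever $\eta\le\eta_0$ and $T\in\mathcal P_\eta$. Hence $h_P\equiv-\infty$ for every $P$. Apply Theorem 1(ii) with $P=\{0\}$, $Q=\{0,-(R+1)k_0\}$ and $\varepsilon=1$. The resulting finite problem has $d^*\le d_Q+1=d-R$. □

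In particular, $(PC)$ does not depend on the choice of $k_0$ and $s_0$. We now express it geometrically.

**Definition 3.** The *asymptotic rank* $r(K)$ is the supremum of the integers $r$ with the following property. For every $\delta>0$ there are $v_1,\dots,v_r\in K$ and $w_1,\dots,w_r\in K^+$ such that

$$\langle w_i,v_i\rangle=1,\qquad\langle w_i,v_j\rangle\le\delta\quad(i\ne j).$$

In the language of Gouveia *et al.* (2013), this says that the identity matrix of order $r$ is a limit of matrices having a $K$-factorization.

**Theorem 3.** *(i) If $S=B^{-1}(K)$ for a linear map $B$ such that $w\circ B=0$ for some $w\in W$, then $(PC)$ holds.*

*(ii) For $S=\mathbb R^m_+$, condition $(PC)$ holds if and only if $m<r(K)$.*

*(iii) If $K$ is the cone of positive semidefinite $n\times n$ matrices, then $(PC)$ holds if and only if $S=\{z:B(z)\succeq0\}$ for a linear map $B$ into the symmetric matrices of order $n-1$.*

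*(iv) For $K=\mathbb R^q_+$, condition $(PC)$ holds if and only if $S$ is polyhedral with at most $q-1$ facets.*

*Proof.* (i) The function $\varphi\circ B$ is positive on the compact set $Z_\eta$. Hence $tB\in\mathcal P_\eta$ for large $t$, and $\langle w,tBs_0\rangle=0$.

(ii) Take $s_0=(1,\dots,1)$. Assume $(PC)$, and let $T,w$ correspond to some $\eta<1/2$. Put

$$v_0=\eta^{-1}k_0,\qquad w_0=\eta w,\qquad v_j=Te_j\quad(1\le j\le m).$$

Take $w_j$ from (2) and divide it by $\langle w_j,v_j\rangle$. The matrix $(\langle w_i,v_j\rangle)_{i,j=0}^m$ then has unit diagonal, and its other entries are at most $2\eta$. So $r(K)\ge m+1$.

Conversely, let $v_i,w_i$ $(0\le i\le m)$ be as in Definition 3. Relabel the pairs so that

$$\beta:=\langle w_0,k_0\rangle=\max_i\langle w_i,k_0\rangle>0 .$$

Put $w=w_0/\beta$ and $Tz=\beta\delta^{-1/2}\sum_{j=1}^m z_jv_j$. Then $w\in W$ and $\langle w,Ts_0\rangle\le m\sqrt\delta$. If $z\in J$ and $Tz\le\eta^{-1}k_0$, applying $w_j$ gives

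$$z_j\le m\delta+\eta^{-1}\sqrt\delta .$$

For small $\delta$, the pair $T,w$ therefore satisfies the requirement of $(PC)$.

(iii) For sufficiency, border $B(z)$ with a zero row and column and use (i).

For necessity, take $k_0=I$. Let $\eta_k\downarrow0$, and choose $T_k\in\mathcal P_{\eta_k}$ such that the least eigenvalue of $T_ks_0$ is at most $1$. Put

$$D_k=T_ks_0+\eta_k^{-1}I,\qquad B_k(z)=D_k^{-1/2}(T_kz)D_k^{-1/2}.$$

For $z\in J$ we have $-B_k(s_0)\preceq B_k(z)\preceq B_k(s_0)\preceq I$. So a subsequence converges to a linear map $B$ with $B(S)\subset K$.

The least eigenvalue of $B_k(s_0)$ is at most $\eta_k$, so $B(s_0)$ has a null vector $\xi\ne0$. For $z\in J$, the matrices $B(s_0)\pm B(z)$ are positive semidefinite and their sum annihilates $\xi$. Hence $B(z)\xi=0$ for all $z$.

It remains to show that $B(z)\succeq0$ implies $z\in S$. We may assume $z\in\frac12J$. Let $0<\tau<1/2$. For large $k$ we have $B_k(z)\succeq-\tau I$, and therefore

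$$T_k(-z-\tau s_0)\preceq\tau\eta_k^{-1}I\preceq\eta_k^{-1}I .$$

Since $-z-\tau s_0\in J$, it follows that $z+(\tau+\eta_k)s_0\in S$. Letting $k\to\infty$ and $\tau\downarrow0$ gives $z\in S$. Restricting the matrices $B(z)$ to $\xi^\perp$ yields the required description.

(iv) Repeat the proof of (iii) with diagonal matrices, taking $\xi$ to be a coordinate vector. □

**Corollary 2.** *Let $S=\mathbb R^m_+$.*

*(i) If $K\subset\mathbb R^q$ is pointed and polyhedral, then every compact problem has a weak zero duality gap if and only if $m<q$.*

*(ii) For the Löwner order on $n\times n$ matrices, the same holds if and only if $m<n$.*

*Proof.* (i) We show that $r(K)=q$. A matrix close to the identity is nonsingular, so $r(K)\le q$. Take a chain of faces $\{0\}=K_0\subsetneq\dots\subsetneq K_q=K$. Choose $v_i\in K_i\setminus K_{i-1}$, and choose $w_i\in K^+$ exposing $K_{i-1}$ with $\langle w_i,v_i\rangle=1$. Then $\langle w_i,v_j\rangle=0$ for $j<i$. Replace $v_i,w_i$ by $\tau^iv_i,\tau^{-i}w_i$ and let $\tau\downarrow0$.

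(ii) If $m<n$, use diagonal matrices in Theorem 3(iii). Conversely, let $\mathbb R^m_+=\{z:B(z)\succeq0\}$. The rank of $B(e_1+\dots+e_j)$ increases strictly with $j=0,\dots,m$. Otherwise $B(c(e_1+\dots+e_{j-1})-e_j)\succeq0$ for some $j$ and large $c$. Hence the order of the matrices is at least $m$. □

For the next result, call a cone in $\mathbb R^q$ *proper* if it is closed, convex, pointed and solid. Convergence of cones means Hausdorff convergence of their intersections with the unit ball. It implies convergence of the dual cones. We use two known facts about a proper cone $K$.

- For any sequence $c_k\in\operatorname{int}K$ there are invertible linear maps $B_k$ such that, along a subsequence, $B_kK$ converges to a proper cone and $B_kc_k$ converges to an interior point of it (Benzécri, 1960).
- The Hilbert metric on the rays of $\operatorname{int}K$ is Gromov hyperbolic if and only if no proper cone that is a limit of invertible linear images of $K$ has a proper face of dimension at least two (Benoist, 2003).

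**Corollary 3.** *Let $K\subset\mathbb R^q$ be proper, $q\ge2$, and $S=\mathbb R^2_+$. Every compact problem has a weak zero duality gap if and only if the Hilbert metric of $K$ is not Gromov hyperbolic.*

*Proof.* By Theorems 2 and 3(ii), the first property means that $r(K)\ge3$.

Suppose $r(K)\ge3$. Take triples as in Definition 3 with $\delta\to0$, perturbed so that $c_k=v_1+v_2+v_3\in\operatorname{int}K$. Let $B_kK\to K_\infty$ as in Benzécri's theorem. The vectors $B_kv_i$ are bounded because their sum converges and $K_\infty$ is pointed. The functionals $w_i\circ B_k^{-1}$ are bounded because they are nonnegative on $B_kK$ and at most $1+2\delta$ at $B_kc_k$. In the limit we obtain biorthogonal triples in $K_\infty$ and $K_\infty^+$. The third functional exposes a proper face containing two independent vectors.

Conversely, suppose that a proper limit $K_\infty$ of cones $B_kK$ has a proper face containing two independent vectors. Their span lies in a supporting hyperplane and meets $K_\infty$ in a copy of $\mathbb R^2_+$. Parts (i) and (ii) of Theorem 3 give $r(K_\infty)\ge3$. Approximating the vectors and functionals by elements of $B_kK$ and its dual gives $r(K)\ge3$. □

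For example, the Hilbert metric of a Lorentz cone is the hyperbolic metric. With that order, weak zero duality gap holds for all compact problems with one inequality constraint, by Theorem 3(i), but not with two.

## 5. A special case: Shortest path problems

Fix $q\ge2$ and $m\ge1$, and let $K=\mathbb R^q_+$, $S=\mathbb R^m_+$ and $k_0=(1,\dots,1)$. An instance of (SP) is an acyclic network with a source and a sink. Each arc carries a vector in $\mathbb Z^m\times\mathbb Z^q$, written in binary. The set $C$ consists of the source-sink paths, and $(G(x),F(x))$ is the sum of the vectors along $x$. Constant terms, such as resource budgets, can be placed on an initial arc. One feasible path is included in the input.

The *dual bound test* asks, given also $y\in\mathbb Z^q$, whether $d^*(y)\ge0$, that is, whether $y\in\operatorname{val}(\mathrm{VP}^*)-K$.

**Remark 2.** For $q=1$ this is a standard application of Lagrangian relaxation (Handler and Zang, 1980). The dual value is then that of the linear relaxation (Geoffrion, 1974), so it is computable in polynomial time, and zero duality gap is in NP. It is NP-hard because, for positive integers $a_i$ and $0\le b\le\sum a_i$, the problem $\min\{-\sum a_ix_i:\sum a_ix_i\le b,\ x_i\in\{0,1\}\}$ has no gap exactly when $b$ is a subset sum.

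**Theorem 4.** *For every fixed $q\ge2$ and $m\ge1$, the following hold for (SP), even on series-parallel networks:*

*(i) the dual bound test is $\Sigma_2^p$-complete;*

*(ii) weak zero duality gap always holds if $m<q$, and deciding it is $\Sigma_2^p$-complete if $m\ge q$;*

*(iii) deciding strong zero duality gap is $\Pi_3^p$-complete.*

We need three lemmas. A nonnegative $q\times m$ matrix $T$ *cuts* a point $(z,u)$ at $y$ if $(u+Tz)_i\ge y_i$ for some row $i$. It *certifies* $y$ if it cuts every point of $M$ at $y$, that is, if $d_{L_T}(y)\ge0$.

**Lemma 2.** *A point $y$ is certified by some $T$ if and only if $d^*(y)\ge0$. The problems in Theorem 4(i) and (ii) belong to $\Sigma_2^p$, and the problem in (iii) belongs to $\Pi_3^p$.*

*Proof.* Assign a row $\sigma(x)$ to each path $x$. The pairs $(y,T)$ such that $T\ge0$ and row $\sigma(x)$ cuts $x$ for every $x$ form a polyhedron $E_\sigma$. The certified points form the finite union of the projections of these polyhedra, which is closed. This proves the first assertion.

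A certified integer point has a certificate of polynomial size, namely a vertex of the corresponding section of some $E_\sigma$. The dual bound test thus has the form "there is $T$ that cuts all paths". By Proposition 1(i), weak zero duality gap has the same form, with a feasible path guessed together with $T$.

For (iii), compute an integer $U$ exceeding all $|F_i(x)|$ and $|G_j(x)|$, and put

$$U'=1+(qm+1)!\,(2U)^{qm+1}.$$

We claim that strong zero duality gap holds if and only if every integer $y\in[-U,U']^q$ with $d(y)\ge0$ is certified.

Necessity is clear. For sufficiency, let $y\in\mathbb R^q$ satisfy $d(y)\ge0$. Round its coordinates up, and raise those below $-U$ to $-U$. This preserves $d(y)\ge0$, and it suffices to certify the new point. Let $y^\tau$ be obtained by replacing each coordinate that is at least $U$ by $\tau$. Then $d(y^\tau)\ge0$ for all $\tau$, so $(y^{U'},T)\in E_\sigma$ for some $T$ and $\sigma$. By Cramer's rule, the value of

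$$\max\{\tau:(y^\tau,T)\in E_\sigma\},$$

in the variables $\tau$ and $T$, is less than $U'$ if it is finite. Hence it is infinite. Since $y\le y^\tau$ for large $\tau$, the point $y$ is certified. This proves the claim.

The claimed condition reads: for all such $y$ there is either a feasible path with $F(x)<y$, or a matrix $T$ that cuts all paths. This is a $\Pi_3^p$ condition. □

Let $\Phi(a,b,c)$ be a 3-CNF formula with $k\ge1$ clauses. The blocks $a$ and $b$ have $\nu\ge1$ variables each, and we read them as integers in $[0,N)$, where $N=2^\nu$. Call $(a,b)$ *good* if no $c$ satisfies $\Phi(a,b,c)$. Deciding whether every $a$ belongs to a good pair is $\Pi_3^p$-complete. When $a$ does not occur in $\Phi$, deciding whether some $(0,b)$ is good is $\Sigma_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976).

Put $t=2N^2$, $R=10^{k+1}t$ and

$$H_1=\{2(Na+b):(a,b)\text{ good}\},\quad H_0=\{Na:0\le a<N\},\quad H_{-1}=\{-2b:0\le b<N\}.$$

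None of these sets contains two consecutive integers. Let $X_g=(\mathbb Z\cap[-R,R])\setminus H_g$ for $g\in\{-1,0,1\}$.

**Lemma 3.** *Each $X_g$ is the set of path lengths of a series-parallel network that can be built from $\Phi$ in polynomial time.*

*Proof.* Series and parallel composition give sums and unions of sets. An arithmetic progression with $\ell$ terms is a translate of a sum of $O(\log\ell)$ two-element sets. The set $X_{-1}$ is a union of three progressions. The set $X_0$ is the union of two integer intervals and $H_0+\{1,\dots,N-1\}$.

For $X_1$, give clause $l$ the weight $\omega_l=10^lt$, for $1\le l\le k$. Put the following pieces in series.

- For each variable, take two parallel arcs, one for each truth value. The length of an arc is the sum of $\omega_l$ over the literal occurrences it makes true, plus its contribution to $2(Na+b)$.
- For each clause, take three parallel arcs of lengths $-\omega_l,-2\omega_l,-3\omega_l$.

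A path has length $2(Na+b)+\sum_l\delta_l\omega_l$ with integers $|\delta_l|\le3$. This length lies in $[-R,R]$, and it lies in $[0,t)$ exactly when all $\delta_l$ vanish. For a given truth assignment this can be arranged exactly when the assignment satisfies $\Phi$. So the lengths in $[0,t)$ are the even numbers outside $H_1$. It remains to take the union with the odd numbers in $[0,t)$ and the integers in $[-R,-1]\cup[t,R]$. □

For $h\in H_0$, $\mu\in\mathbb R^2$ and $g=\pm1$, define the possibly empty open interval

$$I_g=(h-1+g\mu_2,\ h+1-g\mu_1).$$

Thus $j\in I_g$ means that $(j+g\mu_1,\,-j+g\mu_2)<(h+1,\,-h+1)$.

**Lemma 4.** *Let $h=Na$ with $0\le a<N$.*

*(i) If $|\mu_1|,|\mu_2|\le5t$ and $I_g\cap X_g=\emptyset$ for $g=\pm1$, then $(a,b)$ is good for some $b$.*

*(ii) If $(a,b)$ is good, then $\mu_1=-\mu_2=-(Na+2b)$ satisfies $|\mu_1|\le t$ and $I_g\cap X_g=\emptyset$ for $g=\pm1$.*

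*Proof.* (i) Both intervals have their endpoints in $[-R,R]$, so neither contains two consecutive integers. Hence their signed lengths $2-g(\mu_1+\mu_2)$ are at most $2$. These lengths add up to $4$, so both equal $2$. Each $I_g$ must then be centered at a point of $H_g$.

The centers are $h-\mu_1$ and $h+\mu_1$. Adding them gives $2Na=2(Na'+b)-2b'$, with $(a',b)$ good and $0\le b'<N$. Since $|b-b'|<N$, we get $a'=a$.

(ii) The intervals have length $2$ and centers $2(Na+b)\in H_1$ and $-2b\in H_{-1}$. Also $Na+2b\le N^2+N-2<t$. □

*Proof of Theorem 4.* Lemma 2 gives the upper bounds, and Corollary 2 gives (ii) for $m<q$. It remains to prove hardness. We specify each instance by its set $M$, which Lemma 3 realizes by a series-parallel network. Constraints that are not mentioned are identically zero. Put $V=R+t$.

**Step 1: The instance for (i) and (iii).** There is one constraint, so $T=(T_1,\dots,T_q)$. The set $M$ consists of:

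- the *main points* $G=g$, $F=(j-tg,\,-j-tg,\,0,\dots,0)$, for $g\in\{-1,0,1\}$ and $j\in X_g$;
- for each $i=3,\dots,q$, a *blocking point* with $G=-1$, $F_i=1$ and all other objective values equal to $-V$.

For $h=Na\in H_0$, put $y(h)=(h+1,-h+1,1,\dots,1)$. No feasible value is strictly below $y(h)$. For $g=0$ this holds because $h\notin X_0$, for $g=-1$ because $F_1+F_2=2t>2$, and for a blocking point because $F_i=1$. So $d(y(h))\ge0$. We claim that

$$y(Na)\text{ is certified}\iff(a,b)\text{ is good for some }b. \tag{4}$$

Write $T_1=t+\mu_1$ and $T_2=t+\mu_2$. Suppose that $T$ certifies $y(h)$. The $i$th blocking point can be cut only by row $i$, which forces $T_i=0$ for $i\ge3$. The main points must then be cut by the first two rows. Hence $I_g\cap X_g=\emptyset$ for $g=\pm1$.

Positivity of $T$ gives $\mu_1,\mu_2\ge-t$. If $\mu_1>t$, then $I_{-1}$ contains $h+t$ and $h+t+1$. If $\mu_2>t$, it contains $h-t-1$ and $h-t$. In either case it meets $X_{-1}$. So $|\mu_1|,|\mu_2|\le t$, and Lemma 4(i) applies.

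Conversely, take $\mu$ from Lemma 4(ii) and $T_i=0$ for $i\ge3$. This $T$ is nonnegative and certifies $y(h)$. Thus (4) holds, and the case $a=0$ proves (i).

**Step 2: Proof of (iii).** If strong zero duality gap holds, then every $y(Na)$ is certified. By (4), every $a$ belongs to a good pair.

Conversely, assume that every $a$ belongs to a good pair, and let $d(y)\ge0$. We show that $y$ is certified. If some coordinate of $y$ is at most $-V$, then $T=0$ works. Otherwise the blocking points, being feasible, force $y_i\le1$ for $i\ge3$. They are then cut by any $T$ with $T_3=\dots=T_q=0$. If $y_i\le0$ for some $i\ge3$, then $T=0$ works again.

In the remaining case, the main points with $g=0$ show that the interval $(-y_2,y_1)$ misses $X_0$. If it contains no integer of $[-R,R]$, then $T=(t,t,0,\dots,0)$ certifies $y$. Otherwise it contains some $h\in H_0$ but neither of the points $h\pm1\in X_0$. Then $y\le y(h)$, so $y$ is certified by (4). Proposition 1(ii) completes the proof of (iii).

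**Step 3: Proof of (ii) for $m\ge q$.** We use $q$ constraints, so $T$ is a $q\times q$ matrix. The set $M$ consists of:

- the point $G=0$, $F=0$;
- for $l=1,\dots,q$, the point $\alpha_l$ with $G=e_l-\sum_{s\ne l}e_s$ and $F=-tk_0$;
- for $l=1,\dots,q$, the point $\beta_l$ with $G=-e_l-4\sum_{s\ne l}e_s$ and $F=3tk_0$;
- for $g=\pm1$ and $j\in X_g$, the *main point* with $G=g(e_1-e_2)$ and $F=(j-1-2tg,\,-j-1+2tg,\,-V,\dots,-V)$.

The feasible values are $0$ and $3tk_0$. By Proposition 1(i), weak zero duality gap holds exactly when $0$ is certified.

Suppose that $T$ certifies $0$. A row $i(l)$ cutting $\alpha_l$ satisfies

$$T_{i(l),l}\ge t+\sum_{s\ne l}T_{i(l),s}.$$

So $l\mapsto i(l)$ is a permutation. A row $i$ cutting $\beta_l$ satisfies $T_{il}+4\sum_{s\ne l}T_{is}\le3t$. This is impossible for $i=i(s)$ with $s\ne l$, so it holds for $i=i(l)$. Therefore all entries of $T$ lie in $[0,3t]$.

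Since $V>3t$, rows $3,\dots,q$ cut no main point. Put

$$\mu_1=T_{11}-T_{12}-2t,\qquad\mu_2=T_{21}-T_{22}+2t .$$

Then $|\mu_1|,|\mu_2|\le5t$. The first two rows cut all main points exactly when $I_g\cap X_g=\emptyset$ for $g=\pm1$, with $h=0$. By Lemma 4(i), some pair $(0,b)$ is good.

Conversely, let $(0,b)$ be good, and take $T$ to be $2t-2b$ times the identity. Its diagonal entries lie in $[t,3t]$, so it cuts the origin and all $\alpha_l$ and $\beta_l$. It has $\mu_1=-\mu_2=-2b$, so it cuts the main points by Lemma 4(ii). □

The last result shows that the dual stays hard when all constraints are dualized. It also shows that, unless the polynomial hierarchy collapses, Geoffrion's primal description of the dual value has no compact vector analogue.

**Corollary 4.** *Fix $q\ge2$ and $m\ge1$.*

*(i) The dual bound test is $\Sigma_2^p$-complete for problems with $C=\{0,1\}^n$ and integer affine maps $F,G$ written in binary.*

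*(ii) Unless $\mathrm{NP}=\Pi_2^p$, no polynomial-time algorithm converts an instance of (SP) and a point $y\in\mathbb Z^q$ into a mixed-integer linear system that is feasible exactly when $y\in\operatorname{val}(\mathrm{VP}^*)+\operatorname{int}K$.*

*Proof.* (i) The proof of Lemma 2 applies unchanged. In Step 1, the paths are the 0–1 solutions of the flow conservation equations, and $F,G$ extend linearly to the cube. Combining these equations with rapidly increasing weights gives an integer affine function $\psi$, of polynomial size, whose zeros in the cube are exactly the paths.

Replace $F$ by $F+\Lambda\psi(\cdot)(e_1-e_2)$. A certificate of $y(0)$ for the new problem is also one for the old problem. Conversely, the certificate constructed in Step 1 has entries at most $2t$. For a large integer $\Lambda$ of polynomial size, it also cuts every point with $\psi\ne0$, in row 1 or row 2.

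(ii) The stated condition on $y$ is $d^*(y)<0$, which is $\Pi_2^p$-complete by Theorem 4(i). Feasibility of mixed-integer linear systems is in NP. □
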